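# THE EVOLUTION OF CONVENTIONS WHEN AGENTS SAMPLE OPTIMALLY

Claude

*Autonomous unpublished manuscript*

In Young's model of adaptive play, each agent responds to a fixed number of precedents. Suppose instead that he is a Bayesian with a diffuse prior, who inspects precedents one at a time at a cost and stops when it is optimal to do so. For every nondegenerate finite game, we determine the resistances that govern stochastic stability in the limit of cheap sampling and long memory. They depend on the payoffs alone. Risk dominance is still selected in 2×2 games, but the theory's two main conclusions about distribution are reversed. In two-person pure coordination games, the stable convention is always the favorite of one side. In the Nash demand game, with smooth concave utilities and nonincreasing absolute risk aversion, one side receives almost everything when the unit of account δ is small. If both sides are risk neutral, the loser's share is asymptotic to $\sqrt\delta$.

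KEYWORDS: Stochastic stability, sequential sampling, equilibrium selection, bargaining.

> A wise man, therefore, proportions his belief to the evidence.
> David Hume

## 1. INTRODUCTION

A NEWCOMER WHO WANTS TO KNOW the local custom asks around. If the first few answers agree and a wrong guess would cost little, he stops. If they conflict, he asks more people. The size of his sample thus depends on what he hears.

Young (1993a) built a theory of conventions on agents who consult a fixed number of precedents and occasionally err. The theory selects the risk dominant equilibrium in 2×2 games. It also gives an evolutionary account of fairness: it leads to the Nash solution in bargaining (Young (1993b)), and to an approximately maximin compromise in the choice of contracts (Young (1998a)). At the end of the original paper, Young asked whether the selection would change if agents chose their sample sizes optimally in light of the cost of information.

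An agent who must commit to a sample size in advance merely supplies a value for a parameter of the original model. We shall answer the question for agents who decide as they go. The mistakes are left exactly as Young specified them. Throughout, the mistake probability tends to zero first, the sampling cost $c$ is small, and memory is long.

The main theorem covers all nondegenerate finite games, with any number of players. The number of mistakes needed to pass from one convention to another is asymptotic to $\rho\log(1/c)$, where $\rho$ is the value of a finite-dimensional minimization problem. The agents' priors, their relative sampling costs, and the length of memory all drop out.

We then solve the selection problem in three cases. Risk dominance survives, but the fairness results do not. In a pure coordination game, society settles on the contract that is best for one of the two sides. In the Nash demand game with a fine grid and nonincreasing absolute risk aversion, it settles on a division that gives one side nearly the whole pie, even if the two sides are identical. Any positive fraction of optimal samplers produces these outcomes when the remaining agents use sufficiently large fixed samples.

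## 2. OUTLINE OF THE MODEL

Each agent plays once. He regards the recorded plays, and the play he is about to face, as independent draws from an unknown distribution. He pays for each precedent he inspects, and he stops when further inquiry is no longer worth its cost.

With a fixed sample, a convention is overturned when mistakes outvote it. The number required depends on how much a player has to lose by abandoning it. A convention that treats one side badly is therefore fragile, and this is the source of the fairness results.

An optimal sampler who happens to meet the mistakes first may stop before he has heard much about the prevailing convention. What matters now is how quickly the evidence for the challenger becomes conclusive against *every* alternative. In a coordination game this happens fastest when the challenger is the agent's own favorite.

The individual decision problem goes back to Wald (1947) and Arrow, Blackwell, and Girshick (1949). The idea that a Bayes test stops when a likelihood ratio reaches about $1/c$ is due to Chernoff (1959) and Schwarz (1962); see also Lai (1988). Lemma 1 below is a version of that idea, which we prove in the form needed here.

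The closest work in game theory is Gonçalves (2020), who defines an equilibrium for players who sample their opponents' actions in this way. Our subject is instead the selection among conventions by rare mistakes, in the sense of Foster and Young (1990) and Kandori, Mailath, and Rob (1993). Oyama, Sandholm, and Tercieux (2015), Salant and Cherry (2020), and Sawa and Wu (2023) study samples whose size is exogenous. Sáez-Martí and Weibull (1999) take up another part of Young's question, in which agents anticipate one another's rules.

It is known that changing the mistakes can change the selection (Bergin and Lipman (1996)) and can produce other bargaining solutions (Hwang, Lim, Neary, and Newton (2018)). In the present model the change comes from making the agents' deliberate choices optimal.

## 3. ADAPTIVE PLAY WITH OPTIMAL SAMPLING

Let Γ be an $n$-person game with finite strategy sets $S_i$ and payoffs $u_i$. Write $S=\prod S_i$, and let $\Delta_i$ be the set of probability distributions on $S_{-i}$.

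NONDEGENERATE GAME: Γ is *nondegenerate* if, whenever a strategy is a best reply to some $q\in\Delta_i$, it is the unique best reply to some distribution whose support is contained in that of $q$.

Almost every game is nondegenerate. Indeed, failure means that $\max_q\min_{b\ne a}[u_i(a,q)-u_i(b,q)]=0$ for some strategy $a$, where $q$ ranges over some face of $\Delta_i$. Adding a constant to all the payoffs of $a$ shifts this number by the same constant, so the exceptional payoffs form a null set.

The state of the process is the list of the last $m$ plays. The agent in role $i$ has a prior $\pi_i$ on $\Delta_i$. We assume that it is *diffuse*: for some $\kappa,d>0$,

$$\pi_i\big((1-s)p+s\Delta_i\big)\ge\kappa s^d\qquad\text{for all }p\in\Delta_i,\ 0<s\le1.\tag{1}$$

Every Dirichlet prior is diffuse, as is every prior with a density bounded away from zero.

The agent draws precedents without replacement, and every order of drawing has positive probability. From each precedent he learns its *type* $j\in S_{-i}$, that is, what the other players did. Each draw costs $\theta_ic$, where $\theta_i>0$ is fixed. He may stop at any time, and must stop after $m$ draws. He maximizes his expected payoff net of sampling costs. This is a finite dynamic program, and ties may be broken by any stationary rule. The resulting Markov chain is $P^0$.

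A strategy is *available* in a state if it is chosen there with positive probability under $P^0$. Playing an unavailable strategy is a *mistake*. In the perturbed chain $P^\varepsilon$, each player $i$ independently experiments with probability $\varepsilon\lambda_i>0$, using a stationary distribution with full support.

For two recurrent classes of $P^0$, the *resistance* from one to the other is the least number of mistakes on a path between them. The *stochastic potential* of a class is the least total resistance of a spanning tree on the classes whose edges all lead toward it. We use the following result of Young (1993a, Theorem 4), which applies because $P^\varepsilon$ is irreducible and aperiodic and a transition with $r$ mistakes has probability asymptotic to a positive multiple of $\varepsilon^r$.

*As $\varepsilon\to0$, the stationary distribution of $P^\varepsilon$ converges. The support of the limit, the set of stochastically stable states, is the union of the recurrent classes of least stochastic potential.*

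Put $\Lambda=\log(1/c)$. A statement holds *when sampling is cheap* if it holds for all sufficiently small $c$ and all $m\ge\Lambda^4$.

## 4. WHEN AN AGENT STOPS

A sample is described by its vector of counts $N=(N_j)_{j\in S_{-i}}$. Write $N(J)=\sum_{j\in J}N_j$ and $|N|=N(S_{-i})$. For any nonnegative real vector $N$ and any $p\in\Delta_i$, let

$$K(N,p)=\sum_jN_j\log\frac{N_j}{|N|p_j},$$

where terms with $N_j=0$ vanish. This is $|N|$ times the Kullback–Leibler divergence of the sample frequencies from $p$.

EVIDENCE: The *evidence* for $a\in S_i$ contained in $N$ is

$$E_i(a,N)=\inf\{K(N,p):\ a\text{ is not a best reply to }p\},$$

with $\inf\emptyset=\infty$.

Evidence is positively homogeneous in $N$. For $N\neq0$, it is zero if $a$ is not a best reply to $N/|N|$, and positive if $a$ is the unique best reply.

CLOSED SET: A nonempty product set $F=\prod F_i\subseteq S$ is *closed* if, for every $i$, all best replies to distributions on $F_{-i}$ lie in $F_i$.

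These are the curb sets of Basu and Weibull (1991), with correlated beliefs allowed. A nonempty intersection of closed sets is closed, so distinct minimal closed sets are disjoint. In a minimal closed set $C$, every member of $C_i$ is a best reply to some distribution on $C_{-i}$, because these best replies themselves form a closed set. In a weakly acyclic game the minimal closed sets are just the strict equilibria, that is, the conventions.

LEMMA 1: *There is an $\eta>0$, depending only on Γ, and for each $B\ge1$ there is a constant $A$, such that the following hold for every sample $N$ when sampling is cheap.*

(i) *If $|N|\le B\Lambda$ and it is optimal to stop at $N$ and play $a$, then $E_i(a,N)\ge\Lambda-A\log\Lambda$.*

(ii) *If $|N|\le B\Lambda$ and $E_i(a,N)\ge\Lambda+A\log\Lambda$ for some $a$, then it is not optimal to continue.*

(iii) *If $F$ is closed and it is optimal to stop at $N$ and play some $a\notin F_i$, then $N\ne0$ and at least $\eta|N|$ of the observations lie outside $F_{-i}$.*

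The proof is in the Appendix. Part (iii) is needed because an agent who is nearly indifferent may collect a very large sample. The next lemma shows that sufficient evidence can be presented in an order that does not provoke an earlier, different decision.

LEMMA 2: *Let Γ be nondegenerate, and fix a real vector $N\geq0$ with $E_i(a,N)>1$. When sampling is cheap, $a$ is available in every state that contains at least $\lceil\Lambda N_j\rceil$ precedents of each type $j$.*

PROOF: If $a$ is a best reply to every distribution, nondegeneracy implies that no other strategy is ever a best reply, and there is nothing to prove. Otherwise $N\ne0$, and $a$ is a best reply to $q=N/|N|$.

It is the only one. For if $b$ were another, $b$ would be the unique best reply to some $q'$. Then $a$ would fail to be a best reply to $(1-t)q+tq'$ for every $t\in(0,1]$, and letting $t\to0$ would give $E_i(a,N)=0$.

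Give the $l$th precedent of type $j$ the date $(l-1)/N_j$, for $1\le l\le\lceil\Lambda N_j\rceil$, and let the agent draw these precedents in order of date. Each nonzero sample $N'$ that he passes through is supported within the support of $q$, and satisfies $|N'_j-\tau N_j|\le1$ for some $\tau$ and all $j$. Hence

$$K(N',q)\le\sum_{j:q_j>0}\frac{(N'_j-|N'|q_j)^2}{|N'|q_j}$$

is bounded independently of $c$. So is $E_i(b,N')$ for every $b\ne a$, and $E_i(b,0)=0$. By Lemma 1(i), he does not stop at any of these samples and play $b$.

Finally, $K(N,p)$ is the sum of $-\sum N_j\log p_j$, which is nondecreasing in $N$, and a continuous homogeneous function of $N$ alone. The complete sample therefore contains evidence at least $\Lambda E_i(a,N)-o(\Lambda)$ for $a$. By Lemma 1(ii) he stops no later than this, and he plays $a$. Q.E.D.

## 5. ASYMPTOTIC BEHAVIOR OF THE PROCESS

A transition between conventions can be viewed as a sequence of purchases. Precedents are bought with mistakes until they contain enough evidence for some new strategy. From then on that strategy is free.

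For a profile $s$ and a product set $F$, let $\nu(s,F)$ be the number of players $i$ with $s_i\notin F_i$.

PLAN: A *plan* from $F^0$ is a sequence of product sets $F^0\subset F^1\subset\dots\subset F^T$, together with vectors $y^1,\dots,y^T\in\mathbb R_+^S$, with the following property. Each $F^t$ is obtained from $F^{t-1}$ by adding one strategy $a$ of one player $i$, and $E_i(a,N)\ge1$ for some $N\geq 0$ that is componentwise no larger than the marginal of $y^1+\dots+y^t$ on $S_{-i}$. The *cost* of the plan is

$$\sum_{t=1}^T\sum_{s\in S}y^t(s)\,\nu(s,F^{t-1}).$$

For distinct minimal closed sets $C$ and $D$, let $\rho(C,D)$ be the infimum of the costs of plans with $F^0=C$ and $F^T\supseteq D$. Since $T\le\sum|S_i|$, this is a finite-dimensional problem. Let $\gamma(C)$ be the least total $\rho$-weight of a spanning tree on the minimal closed sets that is directed toward $C$. Both $\rho$ and $\gamma$ depend only on the payoffs.

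THEOREM 1: *Let Γ be a nondegenerate finite $n$-person game, and let the priors be diffuse.*

(i) *When sampling is cheap, $P^0$ has exactly one recurrent class for each minimal closed set $C$, and no others. All plays in the class of $C$ lie in $C$.*

(ii) *The resistance $r(C,D)$ between these classes satisfies $r(C,D)/\Lambda\to\rho(C,D)$ as $c\to0$, uniformly in $m\ge\Lambda^4$.*

(iii) *When sampling is cheap, every stochastically stable state belongs to the class of a minimizer of $\gamma$. If the minimizer is unique, its class is the stochastically stable set.*

Part (i) is the counterpart of results of Hurkens (1995) and Young (1998b) for samples of fixed size.

PROOF: By nondegeneracy and homogeneity, there is a constant $Q$ with the following property. Whenever $a$ is a best reply to a distribution on $J\subseteq S_{-i}$, some vector $N$ supported on $J$, with entries at most $Q$, has $E_i(a,N)>1$.

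It follows that every plan can be extended at no cost until its last set is closed: put weight $Q$ on each profile of the current set, add a missing best reply, and repeat. It also follows that $\rho(C,D)$ is finite, since weight $Q$ on each profile of $D$ justifies adding all the strategies of $D$.

*Carrying out a plan.* Fix a plan and a number $\zeta>0$. Suppose that the last $O(\Lambda)$ plays make every strategy of $F^0$ available by Lemma 2. For $t=1,\dots,T$ in turn, let each profile $s$ be played $\lceil(1+\zeta)\Lambda y^t(s)\rceil$ times. This takes $O(\Lambda)$ periods, so none of the relevant precedents is forgotten. By Lemma 2 and induction, all strategies of $F^t$ are available from the end of stage $t$ onward, and they remain so for at least $m/2$ periods after the last stage. The number of mistakes is at most $(1+\zeta)\Lambda$ times the cost of the plan, plus a constant.

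*The recurrent classes.* For a minimal closed set $C$, let $W_C$ be a fixed sequence containing $\lceil Q\Lambda\rceil$ copies of each profile of $C$. Let $h_C$ be the state formed by the last $m$ terms of $\cdots W_CW_C$. While a complete copy of $W_C$ is in memory, all strategies of $C$ are available. So once $W_C$ has been played, it can be repeated without mistakes until the state is $h_C$.

Now start from any state. Some profile $s$ occurs at least $\lceil Q\Lambda\rceil$ times among the last $|S|\lceil Q\Lambda\rceil$ plays. These precedents make available a best reply $s'_i$ to $s_{-i}$ for each $i$. Carry out a costless plan from $\{s'\}$ to a closed set. This set contains a minimal closed set $C$, so $W_C$ can then be played without mistakes. Hence every recurrent class contains some $h_C$.

By Lemma 1(iii), $P^0$ never leaves the set of states whose plays all lie in $C$. That set therefore contains a recurrent class, and every recurrent class within it contains $h_C$. This proves (i).

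*Upper bound.* Starting from $h_C$, carry out a plan that reaches $D$, and then repeat $W_D$. Since the plan and $\zeta$ are arbitrary, $\limsup r(C,D)/\Lambda\le\rho(C,D)$.

*Lower bound.* Take a path from $h_C$ to $h_D$ with $r=r(C,D)$ mistakes. By the upper bound, $r\le B_0\Lambda$ for some constant $B_0\geq1$. Apply Lemma 1 with $B=B_0/\eta$, where we may assume $\eta\le1$, and put $\Lambda'=\Lambda-A\log\Lambda$. We shall read off from the path a plan of cost at most $r/\Lambda'$.

Begin with $F=C$, and put weight $B\Lambda/\Lambda'$ on each profile of $C$, at no cost. Go through the periods in order. Suppose that in the current period some player $i$ chooses an available strategy $a\notin F_i$. Add $a$ to $F$, and then extend $F$ at no cost to a closed set. When no such player remains, put additional weight $1/\Lambda'$ on the current play and go to the next period. The vector $y^t$ consists of the weights entered between the $(t-1)$st addition and the $t$th.

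When a play is entered, each of its components outside $F$ is a mistake. So the total cost is at most $r/\Lambda'$.

We must check that each addition of a chosen strategy $a$ is justified. Since $a$ is available, the current state contains a sample $N$ at which it is optimal to stop and play $a$. At that moment $F$ is closed, and at most $r$ precedents have types outside $F_{-i}$. Lemma 1(iii) gives $|N|\le r/\eta\le B\Lambda$. Lemma 1(i) then gives $E_i(a,N/\Lambda')\ge1$. The weights already entered cover $N/\Lambda'$, including any part of it drawn from $h_C$.

It remains to check that the plan reaches $D$. All $m$ plays of $h_D$ were made along the path, and $m>r$. One of them thus involves no mistake, and it lies in $F\cap D$. Since $F$ is closed and $D$ is minimal, $D\subseteq F$. Therefore $r\ge\Lambda'\rho(C,D)$, which proves (ii).

There are finitely many trees, so the stochastic potential of $C$, divided by $\Lambda$, tends to $\gamma(C)$. Part (iii) now follows from Young's theorem. Q.E.D.

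COROLLARY: *Theorem 1 remains true if each role is filled with any positive probability by an optimal sampler, and otherwise by an agent who best replies to a sample of fixed size $k\le m$, provided that $k/\Lambda\to\infty$.*

PROOF: The paths constructed above remain possible. By compactness, an agent of the second kind can choose a strategy outside a closed set $F$ only if a fixed positive fraction of his $k$ observations lies outside $F_{-i}$. So he preserves closed sets. In the proof of the lower bound at most $B_0\Lambda$ precedents lie outside $F_{-i}$, so he never enlarges $F$. Q.E.D.

Every result below therefore holds for these mixed populations as well.

## 6. THE 2×2 CASE AND RISK DOMINANCE

From now on there are two players. Two simple bounds on $\rho$ will suffice.

LEMMA 3: *Let $C$ and $D$ be distinct minimal closed sets of a nondegenerate two-person game.*

(i) *If $F$ is a product set containing $C$ but not $D$, then*

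$$\rho(C,D)\ge\inf\{N(S_{-i}\setminus F_{-i}):\ i\in\{1,2\},\ a\notin F_i,\ E_i(a,N)\ge1\}.$$

(ii) *If $D$ is a strict equilibrium $(a_1,a_2)$ and $E_i(a_i,N)\ge1$, then $\rho(C,D)\le N(S_{-i}\setminus C_{-i})$.*

PROOF: For (i), consider the first step of a plan that adds a strategy outside $F$. Up to that step, each unit of weight on a type outside $F_{-i}$ has cost at least one. For (ii), fix a strategy in $C_i$ and put weight $N_j$ on its pairing with each $j$. Add $a_i$, and then add its best reply at no cost. Q.E.D.

We also need one formula. For $0\le X\le Z$ and $0<t<1$, define

$$\psi(X,Z,t)=X\log\frac X{Zt}+(Z-X)\log\frac{Z-X}{Z(1-t)}\qquad\text{if }X>Zt,$$

and $\psi=0$ otherwise. If $J^+$ and $J^-$ are disjoint nonempty sets of types, then

$$\inf\{K(N,p):p(J^+)<t\,p(J^+\cup J^-)\}=\psi\big(N(J^+),\,N(J^+\cup J^-),\,t\big).\tag2$$

To see this, use the chain rule to split $K$ into nonnegative terms. Only the term for the division between $J^+$ and $J^-$ is constrained, and the others can be made arbitrarily small.

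Where it is positive, $\psi$ is strictly increasing in $X$ and strictly decreasing in $Z$ and $t$. Moreover

$$\psi\le X\log(1/t),\qquad \psi\le\frac{(X-Zt)^2}{Zt(1-t)},\tag3$$

with equality in the first bound when $X=Z$. The second bound follows from $\log z\le z-1$.

Following Kajii and Morris (1997), but in strict form, call $(a_1,a_2)$ *$(p_1,p_2)$-dominant* if each $a_i$ is the unique best reply whenever the opponent plays $a_{-i}$ with probability greater than $p_i$, where $0<p_i<1$.

THEOREM 2: *Suppose that a nondegenerate two-person game has a $(p_1,p_2)$-dominant equilibrium with $p_1+p_2<1$. When sampling is cheap, its convention is the unique stochastically stable state. In particular, in a 2×2 game with two strict equilibria, a strictly risk dominant equilibrium is selected, whatever the relative sampling costs.*

PROOF: Call the equilibrium $D$, and suppose that $p_1\le p_2$. A sample of $X$ observations of $a_2$ contains evidence at least $X\log(1/p_1)$ for $a_1$. So $\rho(C,D)\le1/\log(1/p_1)$ for every other minimal closed set $C$.

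Next let $b\ne a_i$, and let a sample contain $X$ observations different from $a_{-i}$. Apply (2) with $J^-=\{a_{-i}\}$, with $J^+$ its complement, and with $t=1-p_i$. By (3), the evidence for $b$ is at most $X\log(1/(1-p_i))$. Lemma 3(i) with $F=D$ gives, for every $C'\neq D$,

$$\rho(D,C')\ge\frac1{\log(1/(1-p_2))}>\frac1{\log(1/p_1)}.$$

In any tree directed toward $C\ne D$, delete the edge leaving $D$ and add the edge $C\to D$. The result is a strictly cheaper tree directed toward $D$.

A 2×2 game with two strict equilibria is nondegenerate. There, strict risk dominance is the condition $p_1+p_2<1$ on the two indifference probabilities. Q.E.D.

The tree argument is the familiar one for ½-dominance (Maruta (1997), Ellison (2000)). So far optimal sampling agrees with the classical theory. The two part company as soon as there is room for compromise.

## 7. THE CASE OF CONTRACTS

Two parties each name one of $L\ge2$ contracts. If both name $l$, they receive $u_1(l)>0$ and $u_2(l)>0$. Otherwise both receive zero. The game is nondegenerate, and its minimal closed sets are the $L$ agreements.

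For samples of fixed size, Young (1998a) showed that the stable contracts approximately maximize the welfare of the worse-off party, measured relative to that party's best contract. Define

$$\omega_i(l)=\frac{u_i(l)}{\max_{l'\ne l}u_i(l')},\qquad\omega(l)=\max\{\omega_1(l),\omega_2(l)\}.$$

THEOREM 3: *In a contract game, $\rho(l',l)=1/\log(1+\omega(l))$ for all $l'\ne l$. When sampling is cheap, every stochastically stable contract maximizes $\omega$. In particular, it is a most preferred contract of one of the parties.*

PROOF: By (2),

$$E_i(l,N)=\min_{l'\ne l}\psi\left(N_l,\ N_l+N_{l'},\ \frac{u_i(l')}{u_i(l)+u_i(l')}\right)\le N_l\log(1+\omega_i(l)),$$

with equality when only $l$ is observed. Lemma 3(ii) gives the upper bound on $\rho(l',l)$. Lemma 3(i), with each $F_i$ consisting of all contracts other than $l$, gives the matching lower bound.

Write $e_l=1/\log(1+\omega(l))$ and $e^*=\min_le_l$. A tree directed toward $l$ has at least one edge into $l$ and $L-2$ other edges, so it costs at least $e_l+(L-2)e^*$. This is attained by sending the other contracts to a contract $l^*$ with $e_{l^*}=e^*$, and sending $l^*$ to $l$ if $l^*\ne l$. Hence minimizing $\gamma$ is the same as maximizing $\omega$. Finally, $\omega_i(l)\ge1$ exactly when $l$ is a most preferred contract of party $i$. Q.E.D.

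Thus the party with the larger ratio of best to second-best payoff gets its way.

EXAMPLE 1:

| | 1 | 2 | 3 |
|---|---|---|---|
| **1** | 10, 1 | 0, 0 | 0, 0 |
| **2** | 0, 0 | 9, 9 | 0, 0 |
| **3** | 0, 0 | 0, 0 | 1, 11 |

With a large fixed sample of size $k\le m/3$, about $k/10$ mistakes lead from either extreme to contract 2, while leaving contract 2 takes at least $9k/20$. So the compromise is selected. It also has the largest sum of payoffs, and it risk dominates each of the other contracts.

With optimal sampling, entering the three contracts takes about $1.34\Lambda$, $1.56\Lambda$, and $1.25\Lambda$ mistakes respectively. The compromise is now the least stable of the three, and society settles on $(1,11)$.

## 8. THE CASE OF BARGAINING

In the Nash demand game, Row and Column make demands $x,y\in\{\delta,2\delta,\dots,1-\delta\}$, where $1/\delta$ is an integer. They receive $u(x)$ and $v(y)$ if $x+y\le1$, and zero otherwise.

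We assume that $u$ and $v$ are continuous and concave on $[0,1]$, vanish at zero, and are twice continuously differentiable with positive derivative on $(0,1]$. We also assume that the absolute risk aversions $-u''/u'$ and $-v''/v'$ are nonincreasing. Linear, power, and exponential utilities all qualify.

If $x$ is a best reply to $q$, then $q$ puts positive weight on $1-x$, since otherwise $x+\delta$ would do better. So the game is nondegenerate, and its minimal closed sets are the divisions $(x,1-x)$. We label each division by Row's share $x$.

With equal fixed sample sizes, the stable divisions approach the Nash solution as $\delta\to0$ (Young (1993b)).

THEOREM 4: *Let $0<\zeta<1$. Under these assumptions, the following hold for every sufficiently small $\delta$ when sampling is cheap.*

(i) *Every stochastically stable division gives one side a share less than $\zeta$.*

(ii) *If $u(x)=v(x)=x$, the smaller share in every stochastically stable division lies between $(1-\zeta)\sqrt\delta$ and $(1+\zeta)\sqrt\delta$.*

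The idea is as follows. With a fixed sample, the number of mistakes needed to extract a small concession from Row is roughly proportional to $u'/u$. A poor player therefore resists more than a rich one. An optimal sampler, however, keeps asking until he is sure that no *further* concession is called for, so the size of his sample is roughly proportional to $u/u'$. The two effects cancel, and to first order a concession takes $e\Lambda$ mistakes on either side. The term that remains makes the poor player the easier one to persuade.

PROOF: For $w\ge2\delta$, put

$$\alpha(w)=\log\frac{u(w)}{u(w-\delta)},\qquad Z(w)=\frac1{\alpha(w)},\qquad t(w)=1-e^{-\alpha(w+\delta)}.$$

The corresponding quantities for Column carry the subscript $v$.

Consider a demand $w$ by Row and a sample $N$ of Column's demands $y$. Let $Z=N(y\le1-w)$. The evidence for $w$ is the least of its evidences against the rival demands $w'$, and these are given by (2).

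Against a lower demand $w'$, take $J^+=\{y\le1-w\}$ and $J^-=\{1-w<y\le1-w'\}$. The evidence is at most

$$Z\log\big(u(w)/u(w')\big),\tag4$$

with equality if no observed demand exceeds $1-w$. In particular, evidence of at least one for $w\ge2\delta$ requires $Z\ge Z(w)$.

Against a higher demand $w'$, take $J^+=\{1-w'<y\le1-w\}$ and $J^-=\{y\le1-w'\}$. The evidence is

$$\psi\big(X,\ Z,\ 1-u(w)/u(w')\big),\qquad X=N(1-w'<y\le1-w).\tag5$$

*Step 1: The price of a concession.* When $Z(w)\ge100$, define $f(w)$ by $\psi(f(w),Z(w),t(w))=1$. We claim that $f$ is well defined, less than $e$, and strictly increasing.

The function $u'/u$ is strictly decreasing. It is also log-convex, because its logarithmic derivative $u''/u'-u'/u$ is nondecreasing. Since $\alpha$ is an integral of translates of $u'/u$, it too is strictly decreasing and log-convex. Hence $Z(w)$ is strictly increasing, and

$$\mu(w)=Z(w)t(w)=\frac{1-e^{-\alpha(w+\delta)}}{\alpha(w+\delta)}\cdot\frac{\alpha(w+\delta)}{\alpha(w)}$$

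is nondecreasing and at most one.

For $\mu<X<Z$, the function $\psi(X,Z,\mu/Z)$ is strictly decreasing in $\mu$. It is also strictly decreasing in $Z$, since its derivative is $\log z+1-z<0$ with $z=(Z-X)/(Z-\mu)$. As $Z\to\infty$ it tends to $X\log(X/\mu)-X+\mu$. Consequently

$$\psi(e,Z(w),t(w))>\mu(w)-e\log\mu(w)\ge1.$$

So $f(w)$ exists and is less than $e$. The two monotonicity properties show that it is strictly increasing in $w$.

*Step 2: Bounds on the resistances.* Call a share $x\ge3\delta$ *regular for $u$* if

(a) $\alpha(x-\delta)\le u(x-\delta)/u(1)$, and

(b) every demand $w<x$ with $u(w)>u(x)/4$ satisfies $w\ge2\delta$, $\alpha(w)\le0.01$, and $\alpha(w+2\delta)\ge0.99\,\alpha(w)$.

By concavity, (b) applies to $w=x-\delta$. So $Z(x)>Z(x-\delta)\ge100$.

Suppose that $x$ is regular for $u$. Put $w=x-\delta$, and take a sample of size $Z(w)$ with weight $f(w)$ on the demand $1-w$ and the rest on $1-x$. By (4), the evidence for $w$ against each lower demand is at least one. By (5), the evidence against $x$ is exactly one. Against $w'>x$ we have $X=Z$ in (5), so the evidence is at least $Z(w)u(w)/u(1)$, which is at least one by (a). Lemma 3(ii) gives

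$$\rho(x,x-\delta)\le f(x-\delta).\tag6$$

Suppose in addition that $1-x$ is regular for $v$. We claim that

$$\rho(z,z')\ge f(x)\qquad\text{whenever }z>x\ge z'.\tag7$$

Apply Lemma 3(i) to the set $F$ in which Row demands more than $x$ and Column demands less than $1-x$.

If the strategy outside $F$ is a demand $w\ge1-x$ by Column, then (4) requires at least $Z_v(w)\ge100$ observations in which Row demands at most $1-w\le x$. All of these lie outside $F$.

If it is a demand $w\le x$ by Row, use (5) with $w'=x+\delta$, and put $t=1-u(w)/u(x+\delta)$. Then $\psi(X,Z,t)\ge1$, and the $X$ observations all lie outside $F$. When $w=x$, the inequality $Z\ge Z(x)$ gives $X\ge f(x)$.

When $w<x$, we show that $X\ge3$. If $t\ge3/4$, the first bound in (3) gives $X\ge1/\log(4/3)>3$. If $t<3/4$, then (b) applies to $w$. By (4) and the second bound in (3),

$$Zt\ge t/\alpha(w),\qquad X\ge Zt+\sqrt{Zt(1-t)}.$$

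For $t\ge0.03$ this gives $X\ge3$ at once. For $t<0.03$, note that $x+\delta\ge w+2\delta$, so

$$t\ge1-e^{-2\alpha(w+2\delta)}\ge1-e^{-1.98\,\alpha(w)}\ge1.96\,\alpha(w).$$

Then $X\ge1.96+\sqrt{1.96\times0.97}>3$. Since $f(x)<e<3$, this proves (7).

*Step 3: A condition for stability.* If $x\le1-2\delta$ minimizes $\gamma$, then

$$\rho(x,x+\delta)\ge\min\{\rho(z,z'):z>x\ge z'\}.\tag8$$

Indeed, take a cheapest tree directed toward $x$. Follow the path from $x+\delta$ as far as its first edge $z\to z'$ with $z'\le x$. Deleting this edge and adding $x\to x+\delta$ yields a tree directed toward $z$, which cannot be cheaper. (Related local tests appear in Binmore, Samuelson, and Young (2003).)

Now suppose that a minimizer $x$ is regular for $u$ and that $1-x$ is regular for $v$. Column's version of (6), together with (7) and (8), gives $f(x)\le f_v(1-x-\delta)$. Exchanging the players gives $f_v(1-x)\le f(x-\delta)$. By Step 1,

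$$f(x)\le f_v(1-x-\delta)<f_v(1-x)\le f(x-\delta)<f(x),$$

which is impossible. So at a minimizer of $\gamma$, at least one of the two shares is not regular.

*Step 4: Proof of (i).* Let $x\ge\zeta$. The demands $w$ that occur in (a) and (b) lie in a fixed compact subinterval of $(0,1]$. On such an interval $\alpha(w)/\delta$ converges uniformly to the positive continuous function $u'(w)/u(w)$. Hence, for small $\delta$, every share $x\ge\zeta$ is regular for $u$, and likewise for $v$. Part (i) follows from Step 3 and Theorem 1.

*Step 5: Proof of (ii).* For linear utility, $\delta/w\le\alpha(w)\le\delta/(w-\delta)$. If $x\ge(1+\zeta)\sqrt\delta$ and $\delta$ is small, then (a) holds. So does (b), because $w>x/4$ makes $w/\delta$ large. By Step 3, the smaller share at a minimizer is less than $(1+\zeta)\sqrt\delta$.

By symmetry, it remains to exclude $x\le(1-\zeta)\sqrt\delta$. Here $1-x$ is regular for $v$, so Column's version of (6) gives $\rho(x,x+\delta)<e$. By (8), it suffices to show that $\rho(z,z')\ge e$ whenever $z>x\ge z'$.

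Use the same set $F$ as in Step 2. A new demand by Column again requires at least 100 observations outside $F$. For a demand $w\le x$ by Row, apply (5) and (3) with $w'=1-\delta$ to obtain

$$1\le Z\log\frac{1-\delta}{1-\delta-w}\le\frac{Zw}{1-\delta-w}.$$

Thus $Z\ge Z_0=(1-\delta-x)/x$, which tends to infinity uniformly as $\delta\to0$.

Next apply (5) with $w'=x+\delta$. For small $\delta$ we have $t\ge\delta/(x+\delta)\ge(1+\zeta)/Z_0$. If $X\le e$, then

$$1\le\psi(X,Z,t)\le\psi\big(e,Z_0,(1+\zeta)/Z_0\big)\longrightarrow1+\zeta-e\log(1+\zeta)<1,$$

which is a contradiction for small $\delta$. Hence $X>e$. Q.E.D.

The last step explains why the loser keeps anything at all. Once his share falls to about $\sqrt\delta$, he has so little at stake that a small chance of meeting a generous opponent would justify demanding the whole pie. Ruling out that chance takes a long sample, and a long sample is hard to sway with a few mistakes.

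## 9. CONCLUSION

We have replaced the fixed sample of adaptive play by the solution of the agent's own information problem. For nondegenerate games and cheap sampling, this gives a selection criterion that depends on nothing but the payoffs. It agrees with the classical criterion on risk dominance. On questions of distribution it gives the opposite answer, so the evolutionary case for the Nash and maximin solutions depends on agents not adjusting their search to what they find.

The results have limits. As in Young's theory, mistakes vanish first, so an unusual order of drawing counts as likely by comparison with a mistake. The sampling cost enters through its logarithm, and we give no estimate of how small it must be. In bargaining the required cost depends on $\delta$ and may be very small. Theorem 1 does not break ties among minimizers of $\gamma$, and Theorem 4 does not say which side wins.

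Finally, our agents hold fixed diffuse priors and do not know the stationary distribution of the process. It remains open what is selected when those priors are themselves shaped by the long-run behavior of the society.

## APPENDIX

PROOF OF LEMMA 1: Fix a player and drop his index. Let $G$ be the largest difference between two of his payoffs, and let $g_0$ be the smallest positive one. (If all his payoffs are equal, he never samples, every closed set contains all his strategies, and the lemma is trivial.)

The likelihood of the sample $N$ is proportional to $\ell(p)=e^{-K(N,p)}\le1$. Write $U(p,s)=(1-s)p+s\Delta$. Every point of $U(p,s)$ is componentwise at least $(1-s)p$, so

$$\ell\ge(1-s)^{|N|}\ell(p)\quad\text{on }U(p,s).\tag9$$

Take $p=N/|N|$ and $s=1/(|N|+1)$. By (1) and (9),

$$(\kappa/e)(|N|+1)^{-d}\le\int\ell\,d\pi\le1,$$

and this also holds when $N=0$. The posterior probability of any measurable set $V$ therefore satisfies

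$$\int_V\ell\,d\pi\ \le\ \pi(V\mid N)\ \le\ (e/\kappa)(|N|+1)^d\exp\Big(-\inf_{p\in V}K(N,p)\Big).\tag{10}$$

Below, $A_1,A_2,A_3$ are constants that do not depend on $c$, $m$, or $N$.

*Part (ii).* Compared with playing $a$ at once, even full knowledge of $p$ would gain at most $G$ times the posterior probability that $a$ is not a best reply. By (10), this gain is at most $A_1\Lambda^de^{-E(a,N)}$. If $E(a,N)\ge\Lambda+A\log\Lambda$ and $A>d$, then for small $c$ the gain is less than the cost $\theta c$ of a single draw. So continuing is strictly worse than stopping.

*Part (i).* We may assume that $E=E(a,N)$ is finite. Choose $p$ with $K(N,p)\le E+1$, and a strategy $b$ that is strictly better than $a$ against $p$. Put $g_j=u(b,j)-u(a,j)$. Since $g\cdot p>0$, there is a type $j$ with $g_j\ge g_0$.

Let $p^1$ be the mixture that gives weight $1-1/\Lambda$ to $p$ and weight $1/\Lambda$ to this type. Then $g\cdot p^1\ge g_0/\Lambda$. Put $s=g_0/(4G\Lambda)$ and $U=U(p^1,s)$. For every $p'\in U$,

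$$g\cdot p'\ge(1-s)g_0/\Lambda-sG\ge g_0/(2\Lambda).$$

Two applications of (9) give $\ell\ge e^{-E-1}[(1-1/\Lambda)(1-s)]^{B\Lambda}$ on $U$. The last factor is bounded away from zero. By (1) and (10),

$$\pi(U\mid N)\ge\Lambda^{-d}e^{-E}/A_2.\tag{11}$$

Consider the following alternative to stopping. Draw $T=\lceil\Lambda^{7/2}\rceil$ more precedents, which is feasible because $m\ge\Lambda^4$. Play $b$ if the average of $g_j$ over the new draws exceeds $g_0/(4\Lambda)$, and play $a$ otherwise.

Conditional on the unknown distribution $p'$, the agent regards these draws as independent. By Hoeffding's inequality, the probability of playing $a$ when $p'\in U$, and the probability of playing $b$ when $g\cdot p'\le0$, are each at most

$$\exp\big(-Tg_0^2/(32G^2\Lambda^2)\big),$$

which is at most $c$ when $c$ is small. For all other $p'$, switching to $b$ can only help. The expected gain over playing $a$ at once, before sampling costs, is therefore at least

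$$(1-c)\,\pi(U\mid N)\,\frac{g_0}{2\Lambda}-Gc.$$

If it is optimal to stop and play $a$, this cannot exceed $\theta cT$. By (11), $e^{-E}\le A_3\Lambda^{d+9/2}c$. So $E\ge\Lambda-A\log\Lambda$ for $A=d+5$ and small $c$.

*Part (iii).* Let $F$ be closed, let $a\notin F_i$, and let $O=S_{-i}\setminus F_{-i}$. The distributions to which $a$ is a best reply form a compact set on which $p(O)>0$. There are finitely many cases, so we can choose $\eta>0$ such that $p(O)>3\eta$ on every such set.

Suppose first that $|N|\le\Lambda$. Part (i) gives $E(a,N)>0$. Since $a$ is not a best reply to distributions on $F_{-i}$, we have $E(a,0)=0$, so $N\ne0$. Positive evidence also implies that $a$ is a best reply to $N/|N|$. Hence $N(O)>3\eta|N|$.

Suppose next that $|N|>\Lambda$. By Pinsker's inequality, $K(N,p)\ge2\eta^2|N|$ whenever $p(O)>N(O)/|N|+\eta$. By (10), the posterior probability of this event is at most $\eta$ when $c$ is small. The posterior mean $\bar p$ thus satisfies $\bar p(O)\le N(O)/|N|+2\eta$. An agent who stops plays a best reply to $\bar p$, so $\bar p(O)>3\eta$. It follows that $N(O)>\eta|N|$. Q.E.D.
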